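\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

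\title{The singular quadratic regulator problem and its Riccati equation in Lur'e form
for linear Volterra integrodifferential equations in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf \underline{Abstract}:}
We consider the regulator problem on a finite interval $[0,T]$ for a time invariant Volterra
integrodifferential equation in $\R^n$ with a square integrable kernel. Pandolfi obtained a system
of Riccati equations for this problem when the weight of the control is positive definite. Here the
running cost is any nonnegative quadratic form with constant coefficients, so that this weight may
be singular or zero. We prove that the value function is the maximal solution of the Riccati system
written in Lur'e form. Its coefficients are absolutely continuous in time, except for jumps whose
total rank does not exceed the rank of the final cost. At almost every time $\tau$, the rank of the
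quadratic term is the number of ``invariant delays'' of the impulse response which are smaller than
$T-\tau$. The same number decides whether every initial state has an optimal control. When there is no
final cost, the quadratic terms of the regularized Riccati equations converge strongly to that of the
singular equation.

\section{Introduction}

For systems with persistent memory, the feedback solution of the quadratic regulator problem was
obtained from a Fredholm equation by Pritchard and You~\cite{PY}. Pandolfi~\cite{P} took
$\R^n\times L^2(0,\tau;\R^n)$ as the state space at time $\tau$. He proved that the value function is a
quadratic form whose three coefficients solve a system of Riccati equations and give the optimal
feedback. This theorem has been extended to tracking problems~\cite{Ptrack}, to Hilbert spaces with
a proof of uniqueness~\cite{AB1}, to memory in the input~\cite{AB2,AB3} and to some boundary control
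problems~\cite{AB3,Pwave}. Singular kernels and stochastic equations are treated
in~\cite{AMP,GW,HW,HLY}. In these papers the synthesis is proved to exist when the weight of the
control is positive definite or, more generally, when the cost is uniformly convex. The Riccati
equation with a pseudoinverse in~\cite{HW} concerns problems which have an optimal feedback.

If the weight of the control is singular, optimal controls usually do not exist, and the quadratic
term of the Riccati equation, which contains the inverse of that weight, has no meaning. Without
memory the substitute is classical. On a finite interval the value function has bounded variation and
solves a Riemann--Stieltjes inequality~\cite{CA}. For time invariant systems on the half line, the
rank of its dissipation matrix is the rank of the transfer function~\cite{S}; see also~\cite{HS}.
Singular problems with delays have been studied by asymptotic expansions, under structural
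assumptions~\cite{Gl}. Operator Lur'e equations for singular problems on the half line are studied
in~\cite{HR,OS}. We know of no Riccati differential equation for the general singular problem
with persistent memory, and the purpose of this paper is to obtain it.

The system and the cost are
\begin{gather}
\label{eq:sys}
x'=Ax+\int_0^tN(t-s)x(s)\dd s+Bu(t),\qquad x\in\R^n,\quad u\in\R^m,\\
\label{eq:cost}
\int_0^T|Cx(t)+Du(t)|^2\dd t+x^*(T)Q_0x(T).
\end{gather}
\emph{Throughout the paper $T<\infty$, $N\in L^2(0,T;\R^{n\times n})$, the other matrices are constant,
and $Q_0=Q_0^*\ge0$. There is no assumption on $D$.} The matrices $C$ and $D$ have $p$ rows, and we
write $Q_0=C_0^*C_0$, where $C_0$ has $q=\rank Q_0$ rows. The problem in~\cite{P} is the case in which
$A=0$, $N$ is continuous, $D^*C=0$ and $D^*D=I$.

Let $\nu_j$ be the first point in the union of the supports of the $j\times j$ minors of the impulse
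response, truncated at $T$, products being convolutions. We call $d_j=\nu_j-\nu_{j-1}$ the \emph{invariant
delays}, and $\rho(\tau)$ is the number of those which are smaller than $T-\tau$
(Definition~\ref{def:delay}). We prove the following facts.
\begin{itemize}
\item The value function is the maximal solution of the Riccati system in Lur'e form. It is absolutely
continuous apart from jumps of total rank at most $\rank Q_0$, and the quadratic term has rank exactly
$\rho(\tau)$ for a.e.\ $\tau$. This is the main result, Theorem~\ref{thm:main}.
\item If $Q_0=0$, this solution is obtained by linear operations from one matrix function $H(\tau)$,
whose values are orthogonal projections. This function is the unique solution of a problem stated in
terms of the data (Theorems~\ref{thm:H} and~\ref{thm:unique}).
\item Every state at time $\tau<T$ has an optimal control if and only if $\rho(\tau)=\rank D$
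(Theorem~\ref{thm:synth}). The case $D^*D=I$ gives back the theorem in~\cite{P}.
\item If $Q_0=0$ and $\varepsilon^2|u|^2$ is added to the running cost, the quadratic terms of the
resulting Riccati equations remain bounded as $\varepsilon\to0$, and they converge in every $L^\beta$,
$\beta<\infty$ (Theorem~\ref{thm:cheap}).
\end{itemize}
Memory produces new effects. Even if $N\in C^\infty$, the rank can change with time, the value
function need not be of class $C^1$, and it can jump at interior times (Example~\ref{ex:delay}).

The reduction of a singular problem to a regular one by repeated differentiation of the output is not
available here, since $N$ need not be differentiable, or may vanish to infinite order at $0$. We use
instead the description of chains of invariant subspaces by canonical differential systems, due to
Potapov and Brodskii~\cite{Br,Po}, and a diagonal form for matrices of bounded analytic functions, an
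idea which goes back to Nordgren~\cite{No}. When $\rho=1$, Theorem~\ref{thm:H} is closely related to
the Brodskii--Kisilevskii criterion of unicellularity~\cite{Br}.

The paper is organized as follows. Section~\ref{sec:state} introduces the equation.
Section~\ref{sec:outputs} describes how the outputs which the control can produce depend on the initial
time. From this description, Section~\ref{sec:ric} derives the regularity of the value function, the
Riccati equation and the synthesis.

\section{The state, the Lur'e form of the Riccati equation and the dissipation identity}
\label{sec:state}

As in~\cite{P}, a state at time $\tau$ is a pair
$X=(\hat x,\tilde x)\in M^2_\tau=\R^n\times L^2(0,\tau;\R^n)$. Given $u\in L^2(\tau,T;\R^m)$, we
solve~\eqref{eq:sys} for $t>\tau$ with $x(\tau)=\hat x$ and $x=\tilde x$ on $(0,\tau)$, and we put
$X_t=(x(t),x_{|(0,t)})$. Let $Z\in C^1([0,T];\R^{n\times n})$ be the resolvent,
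\begin{equation}\label{eq:Z}
Z'=AZ+N*Z=ZA+Z*N,\qquad Z(0)=I .
\end{equation}
Then
\begin{equation}\label{eq:voc}
x(t)=Z(t-\tau)\hat x+\int_\tau^tZ(t-s)\Big[Bu(s)+\int_0^\tau N(s-\xi)\tilde x(\xi)\dd\xi\Big]\dd s .
\end{equation}
We denote by $J_\tau(X,u)$ the cost~\eqref{eq:cost} with the integral taken on $(\tau,T)$. The value
function is
\[
W(\tau;X)=\inf_{u\in L^2(\tau,T;\R^m)}J_\tau(X,u).
\]
We shall compare it with quadratic forms
\begin{equation}\label{eq:form}
\cW(\tau;X)=\hat x^*P_0(\tau)\hat x+2\hat x^*\!\int_0^\tau\! P_1(\tau,\xi)\tilde x(\xi)\dd\xi
+\int_0^\tau\!\!\int_0^\tau\!\tilde x^*(r)K(\tau,\xi,r)\tilde x(\xi)\dd\xi\dd r ,
\end{equation}
where $P_0=P_0^*$ and $K(\tau,\xi,r)=K^*(\tau,r,\xi)$. The \emph{Riccati equation in Lur'e form} is the
following system, in which $0\le\xi,r\le\tau\le T$:
\begin{equation}\label{eq:ric}
\begin{aligned}
&P_0'+A^*P_0+P_0A+P_1(\tau,\tau)+P_1^*(\tau,\tau)+C^*C=L_0^*L_0,\\
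&\partial_\tau P_1(\tau,\xi)+A^*P_1(\tau,\xi)+P_0N(\tau-\xi)+K(\tau,\xi,\tau)=L_0^*L_1(\tau,\xi),\\
&\partial_\tau K(\tau,\xi,r)+P_1^*(\tau,r)N(\tau-\xi)+N^*(\tau-r)P_1(\tau,\xi)=L_1^*(\tau,r)L_1(\tau,\xi),
\end{aligned}
\end{equation}
\begin{equation}\label{eq:alg}
B^*P_0+D^*C=E^*L_0,\qquad B^*P_1(\tau,\xi)=E^*L_1(\tau,\xi),\qquad D^*D=E^*E .
\end{equation}
The \emph{factors} $L_0(\tau)$, $L_1(\tau,\xi)$ and $E(\tau)$ are matrices with the same finite number of
rows.

\begin{Definition}\label{def:sol}
The triple $(P_0,P_1,K)$, or the form $\cW$, is a \emph{solution} if there are times
$0=t_0<\dots<t_l=T$ and measurable factors with the following properties.
\begin{enumerate}
\item[(a)] For $\tau\in[t_{i-1},t_i)$ the functions $P_0,P_1,K$ are jointly continuous, with a continuous
extension to $\tau=t_i$, and they are absolutely continuous in $\tau$ for all $\xi,r$.
\item[(b)] The factors are bounded by a square integrable function of $\tau$.
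Equations~\eqref{eq:ric} and~\eqref{eq:alg} hold for every $\xi,r$ and a.e.\ $\tau$.
\item[(c)] The jumps $\Delta_i(X)=\cW(t_i;X)-\cW(t_i^-;X)$, $1\le i\le l$, are nonnegative forms on
$M^2_{t_i}$. Here $\cW(t_i^-;\cdot)$ is defined by the left limits of the coefficients.
\item[(d)] $P_0(T)=Q_0$, $P_1(T,\xi)=0$ and $K(T,\xi,r)=0$.
\end{enumerate}
\end{Definition}

The next identity is the usual completion of the square.

\begin{Lemma}\label{lem:square}
Let $\cW$ be a solution. For every $\tau$, $X$ and $u$,
\begin{equation}\label{eq:square}
J_\tau(X,u)=\cW(\tau;X)+\int_\tau^T|v(t)|^2\dd t+\sum_{t_i>\tau}\Delta_i(X_{t_i}),
\end{equation}
where
\begin{equation}\label{eq:v}
v(t)=L_0(t)x(t)+\int_0^tL_1(t,\xi)x(\xi)\dd\xi+E(t)u(t).
\end{equation}
In particular $\cW\le W$.
\end{Lemma}

\begin{proof}
By~\eqref{eq:alg} the function $E$ is bounded, so that $v\in L^2$. Equations~\eqref{eq:ric} bound
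$|\partial_tP_1|$ and $|\partial_tK|$ by $g(t)+c|N(t-\xi)|+c|N(t-r)|$ with $g\in L^1$. By Fubini's theorem,
the two integrals in $\cW(t;X_t)$ are absolutely continuous between the times $t_i$, with derivatives
\begin{gather*}
P_1(t,t)x(t)+\int_0^t\partial_tP_1(t,\xi)x(\xi)\dd\xi,\\
2x^*(t)\int_0^tK(t,\xi,t)x(\xi)\dd\xi+\int_0^t\!\!\int_0^tx^*(r)\,\partial_tK(t,\xi,r)x(\xi)\dd\xi\dd r .
\end{gather*}
Substitution of~\eqref{eq:sys}, \eqref{eq:ric} and~\eqref{eq:alg} gives
$\frac{\mathrm d}{\mathrm dt}\cW(t;X_t)+|Cx+Du|^2=|v|^2$ a.e. We integrate, add the jumps and use~(d).
\end{proof}

Dynamic programming shows that $W(t;X_t)+\int_\tau^t|Cx+Du|^2\dd s$ is nondecreasing in $t$; this is the
linear operator inequality of~\cite{P}. It does not show that this function has no singular continuous
part, or that its derivative is a quadratic form of finite rank in the infinite dimensional variable
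$(X_t,u(t))$. These are the facts which we have to prove.

\section{The invariant delays and the attainable outputs}\label{sec:outputs}

Let $k(t)=CZ(t)B$ and $\cY=L^2(0,T;\R^p)$. We put
\[
\Lambda u=Du+k*u\in\cY,\qquad G(\lambda)=D+\int_0^Te^{-\lambda t}k(t)\dd t .
\]
Let $\cM_\tau$ be the closure in $\cY$ of $\{\Lambda u:\ u=0\mbox{ on }(0,\tau)\}$ and let $\Pi_\tau$ be the
orthogonal projection on $\cM_\tau$. These subspaces decrease as $\tau$ increases, and $\cM_T=0$. We denote
by $\chi_\tau$ the multiplication by the indicator function of $(\tau,T)$. The operator
$\jmath:\R^p\to\cY$ sends a vector to the corresponding constant function, so that
$\jmath^*f=\int_0^Tf\dd t$.

Spaces are complexified when we take Laplace transforms, and $\HH^2$, $\HH^\infty$ are the (scalar, vector
or matrix) Hardy spaces of $\re\lambda>0$. A square matrix in $\HH^\infty$ is \emph{inner} if it is unitary
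a.e.\ on the imaginary axis. We use the following classical facts~\cite{Ho,La}.
\begin{itemize}
\item A bounded function on the imaginary axis which multiplies $\HH^2$ into $\HH^2$ belongs to $\HH^\infty$.
\item (Beurling--Lax) Let a closed subspace of $\HH^2(\mathbb C^p)$ be invariant under multiplication by
$e^{-t\lambda}$ for all $t\geq0$, and let it contain $e^{-T\lambda}\HH^2$. Then it equals $\Theta\HH^2$ for an
inner $p\times p$ matrix $\Theta$, unique up to a constant unitary right factor.
\item For a scalar $0\ne f\in\HH^\infty$ there is a largest $a\ge0$ such that $e^{a\lambda}f\in\HH^\infty$. We
denote it by $\nu(f)$, and $\nu(0)=+\infty$. It is the exponent of the exponential factor in the canonical
factorization of $f$. Hence $\nu(fg)=\nu(f)+\nu(g)$, which is a form of Titchmarsh's convolution theorem.
\end{itemize}
If $f$ is the transform of a finite measure on $[0,\infty)$, then $\nu(f)$ is the first point of the support.

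\subsection{The invariant delays}

Clearly $\nu(f+g)\ge\min\{\nu(f),\nu(g)\}$. So $\nu(f/g)=\nu(f)-\nu(g)$ defines a valuation on the field of
fractions of $\HH^\infty$. Let $\cO$ be the ring of the fractions with $\nu\ge0$. Its units are the elements
with $\nu=0$, and each of its elements can be written as $f/g$ with $f,g\in\HH^\infty$ and $\nu(g)=0$.

For a matrix $F$ over $\cO$, let $\nu_j(F)$ be the least valuation of its $j\times j$ minors. We put
$\nu_0=0$, and $\nu_j=+\infty$ if there is no nonzero minor of order $j$. By the Cauchy--Binet formula,
$\nu_j(F)$ depends only on the $\cO$-module generated by the columns of $F$, and it does not change when $F$
is multiplied by matrices which are invertible over $\cO$.

\begin{Definition}\label{def:delay}
The \emph{invariant delays} are $d_j=\nu_j(G)-\nu_{j-1}(G)$, $1\le j\le p$, with $d_j=+\infty$ if
$\nu_j(G)=+\infty$. For $\tau\in[0,T)$ we put
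\[
\rho(\tau)=\#\{j:\ d_j<T-\tau\}.
\]
\end{Definition}

An entry of least valuation divides all the other entries in $\cO$, and every $f\neq0$ is a unit times
$e^{-\nu(f)\lambda}$. So Gaussian elimination gives
\begin{equation}\label{eq:smith}
G=USU',
\end{equation}
where $U$ and $U'$ are invertible over $\cO$ and $S$ is a $p\times m$ diagonal matrix whose diagonal entries
are exponentials or zero, with nondecreasing valuations. By the invariance of $\nu_j$, these entries are
$e^{-d_j\lambda}$ (that is, $0$ if $d_j=+\infty$). In particular $0\le d_1\le d_2\le\cdots$.

Since $G(\lambda)\to D$ as $\lambda\to+\infty$, some minor of order $\rank D$ has valuation $0$. Hence $\rho$ is a
nonincreasing step function and
\begin{equation}\label{eq:rhobound}
\rank D\le\rho(\tau)\le\min\{m,p\}.
\end{equation}

\subsection{A canonical system whose Hamiltonian is a projection}

\begin{Lemma}\label{lem:inner}
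Let $\Theta$ be inner and $\Theta\HH^2\supseteq e^{-h\lambda}\HH^2$. Then $\Theta$ is entire and can be normalized
by $\Theta(0)=I$. Let this be done, and let $\cP$ be the orthogonal projection of $L^2(0,h;\mathbb C^p)$ on the
functions whose transforms are orthogonal to $\Theta\HH^2$. For $z\ge0$ and $c\in\mathbb C^p$, the transform of
$\cP(e^{-zt}c)$ is
\begin{equation}\label{eq:kernel}
\frac{I-\Theta(\lambda)\Theta^*(z)}{\lambda+z}\,c .
\end{equation}
The matrix $F=-\Theta'(0)$ satisfies $c^*Fc=\|\cP c\|^2$, so that $0\le F\le hI$, and
\begin{equation}\label{eq:taylor}
|\Theta(\lambda)-I+\lambda F|\le\lambda^2h^2\qquad(\lambda>0).
\end{equation}
\end{Lemma}

\begin{proof}
We have $e^{-h\lambda}I=\Theta\Psi$ with $\Psi$ inner. The function $e^{-h\lambda}\Psi^*(-\bar\lambda)$ is analytic in
$\re\lambda<0$, it is bounded on bounded sets, and it has the same boundary values as $\Theta$. By Morera's
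theorem it continues $\Theta$ to an entire function, and $\Theta(0)$ is unitary.

For $z>0$, \eqref{eq:kernel} is the usual formula for the projection of the reproducing kernel
$c/(\lambda+z)$ on $(\Theta\HH^2)^\perp$. The elements of this space are transforms of functions supported in
$[0,h]$, so only the restriction of $e^{-zt}c$ to $(0,h)$ matters and we can let $z\to0$. This gives
\[
(I-\Theta(\lambda))c=\lambda\int_0^he^{-\lambda t}(\cP c)(t)\dd t .
\]
Hence $Fc=\int_0^h\cP c\dd t$. Inequality~\eqref{eq:taylor} follows from $|e^{-\lambda t}-1|\le\lambda h$ and
$\int_0^h|\cP c|\dd t\le h|c|$.
\end{proof}

Let $G_\tau=[\,e^{-\tau\lambda}G\ \ e^{-T\lambda}I\,]$. The transform of $\cM_\tau\oplus L^2(T,\infty)$ is the closure
$\cN_\tau$ of $G_\tau\HH^2(\mathbb C^{m+p})$. By the Beurling--Lax theorem and Lemma~\ref{lem:inner},
\[
\cN_\tau=\Theta_\tau\HH^2,\qquad \Theta_\tau\mbox{ inner and entire},\qquad\Theta_\tau(0)=I .
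\]
For this function and $h=T$, the projection $\cP$ is $I-\Pi_\tau$. The following theorem is the key step of
the paper.

\begin{Theorem}\label{thm:H}
There is a measurable real $p\times p$ matrix function $H$ such that
\begin{equation}\label{eq:can}
\jmath^*\Pi_\tau\jmath=\int_\tau^TH(t)\dd t,\qquad
\partial_\tau\Theta_\tau(\lambda)=-\lambda\Theta_\tau(\lambda)H(\tau),\quad\Theta_T(\lambda)=e^{-T\lambda}I .
\end{equation}
For a.e.\ $\tau$, $H(\tau)$ is an orthogonal projection of rank $\rho(\tau)$.
\end{Theorem}

\begin{proof}
\emph{Step 1: the differential equation.} If $\tau<\sigma$, the definition of $\cN_\tau$ gives
$e^{-(\sigma-\tau)\lambda}\cN_\tau\subseteq\cN_\sigma\subseteq\cN_\tau$. Therefore
$\Theta_{\tau\sigma}=\Theta_\tau^{-1}\Theta_\sigma$ is inner, and Lemma~\ref{lem:inner} applies to it with $h=\sigma-\tau$.
With primes denoting derivatives in $\lambda$, we get
\[
0\le\jmath^*(\Pi_\tau-\Pi_\sigma)\jmath=\Theta_\tau'(0)-\Theta_\sigma'(0)=-\Theta_{\tau\sigma}'(0)\le(\sigma-\tau)I .
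\]
This proves the first equality in~\eqref{eq:can}, with $H=H^*$ and $0\le H\le I$. For fixed $\lambda>0$,
\eqref{eq:taylor} gives
\[
\Big|\Theta_\sigma(\lambda)-\Theta_\tau(\lambda)+\lambda\Theta_\tau(\lambda)\int_\tau^\sigma H\dd t\Big|\le\lambda^2(\sigma-\tau)^2 .
\]
So $\tau\mapsto\Theta_\tau(\lambda)$ is Lipschitz and solves the Cauchy problem in~\eqref{eq:can}. Both $\Theta_\tau$ and
the solution of this problem are entire in $\lambda$, hence they agree for every $\lambda$.

\emph{Step 2: the diagonal form of $\Theta_\tau$.} Put $a_j=\min\{\tau+d_j,T\}$ and
$S_\tau=\diag(e^{-a_j\lambda})$. By~\eqref{eq:smith},
\begin{equation}\label{eq:module}
G_\tau\cO^{m+p}=e^{-\tau\lambda}US\cO^m+e^{-T\lambda}U\cO^p=US_\tau\cO^p .
\end{equation}
We claim that this module equals $\Theta_\tau\cO^p$. It is contained in $\Theta_\tau\cO^p$, because
$G_\tau\HH^2\subseteq\Theta_\tau\HH^2$ implies $\Theta_\tau^{-1}G_\tau\in\HH^\infty$. For the converse, choose a scalar
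$g\in\HH^\infty$ with $\nu(g)=0$ and $gU^{-1}\in\HH^\infty$, and let $w$ be the $j$-th row of $gU^{-1}$.
By~\eqref{eq:module}, the entries of $wG_\tau\in\HH^\infty$ have valuation at least $a_j$. So multiplication by $w$
sends $G_\tau\HH^2$ into the closed space $e^{-a_j\lambda}\HH^2$. By continuity it sends $\Theta_\tau\HH^2$ into the
same space, and the entries of $w\Theta_\tau$ have valuation at least $a_j$. Thus $S_\tau^{-1}U^{-1}\Theta_\tau$ has its
entries in $\cO$, which proves the claim. Consequently
\[
\Theta_\tau=US_\tau U_\tau,\qquad\Theta_{\tau\sigma}=U_\tau^{-1}\,S_\tau^{-1}S_\sigma\,U_\sigma ,
\]
where $U_\tau$ and $U_\sigma$ are invertible over $\cO$. We have used that $U$ does not depend on $\tau$.

\emph{Step 3: the eigenvalues of $H$.} Let $\rho$ be constant on $[\tau,\sigma)$. Then $S_\tau^{-1}S_\sigma$ has
$\rho$ diagonal entries equal to $e^{-(\sigma-\tau)\lambda}$, and the others equal to $1$. Hence
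\begin{equation}\label{eq:twoval}
\nu_p(\Theta_{\tau\sigma})=(\sigma-\tau)\rho,\qquad\nu_{p-\rho}(\Theta_{\tau\sigma})=0 .
\end{equation}
Liouville's formula gives $\det\Theta_{\tau\sigma}=\exp(-\lambda\int_\tau^\sigma\tr H\dd t)$, so that
\begin{equation}\label{eq:trace}
\int_\tau^\sigma\tr H\dd t=(\sigma-\tau)\rho .
\end{equation}
Suppose $j=p-\rho\ge1$, and let $Y(t)$ be the $j$-th exterior power of $\Theta_{\tau t}(\lambda)$, whose entries are
the $j\times j$ minors. It solves $\partial_tY=-\lambda YH^{[j]}(t)$, $Y(\tau)=I$. Here the additive compound $H^{[j]}(t)$
is symmetric, and its least eigenvalue is the sum $\mu(t)\geq0$ of the $j$ smallest eigenvalues of $H(t)$. For
$\re\lambda>0$ we have $\partial_t(YY^*)\le-2(\re\lambda)\mu\,YY^*$, and so
\[
|Y(\sigma)|\le\exp\Big(-\re\lambda\int_\tau^\sigma\mu\dd t\Big).
\]
It follows that $\int_\tau^\sigma\mu\dd t\le\nu_j(\Theta_{\tau\sigma})$, which is $0$ by~\eqref{eq:twoval}. Thus
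$\rank H\le\rho$ a.e.\ on $(\tau,\sigma)$, and this is trivially true if $\rho=p$. As $0\le H\le I$,
equality~\eqref{eq:trace} is possible only if $H$ has, a.e., $\rho$ eigenvalues equal to $1$ and the others
equal to $0$.
\end{proof}

The function $H$ can be characterized from the data, without reference to the subspaces $\cM_\tau$.

\begin{Theorem}\label{thm:unique}
Up to null sets, $H$ is the only measurable symmetric matrix function with $0\le H\le I$ and $\tr H=\rho$ for
which the solution of
\[
\partial_\tau\Phi(\tau,\lambda)=-\lambda\big(I-H(\tau)\big)\Phi(\tau,\lambda),\qquad\Phi(T,\lambda)=G(\lambda)
\]
has $\Phi(0,\cdot)$ bounded in $\re\lambda>0$.
\end{Theorem}

\begin{proof}
For $H$ itself, $\Phi=e^{-\tau\lambda}\Theta_\tau^{-1}G$, which is bounded by Step~2. Let $\tilde H$ be another such
function, and let $\tilde\Theta_\tau$ solve the Cauchy problem in~\eqref{eq:can} with $\tilde H$ in place of $H$. The
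corresponding solution is $\tilde\Phi=e^{-\tau\lambda}\tilde\Theta_\tau^{-1}G$. The matrix $\tilde\Theta_\tau$ is unitary on
the imaginary axis.

Let $\re\lambda>0$. Since $\tilde H\ge0$, the matrix $\tilde\Theta_\tau^{-1}\tilde\Theta_T$ is a contraction. Since
$\tilde H\le I$, the matrix $e^{\tau\lambda}\tilde\Theta_\tau$ is a contraction and
$|\tilde\Phi(\tau,\lambda)|\le|\tilde\Phi(0,\lambda)|$. Hence $\tilde\Theta_\tau$ is inner and
$\tilde\Theta_\tau^{-1}G_\tau=[\,\tilde\Phi\ \ \tilde\Theta_\tau^{-1}\tilde\Theta_T\,]\in\HH^\infty$, so that
$\Theta_\tau\HH^2\subseteq\tilde\Theta_\tau\HH^2$. Lemma~\ref{lem:inner} now gives
\[
TI-\int_\tau^T\tilde H\dd t=-\tilde\Theta_\tau'(0)\le-\Theta_\tau'(0)=TI-\int_\tau^TH\dd t .
\]
The two sides have the same trace. So they are equal for every $\tau$.
\end{proof}

Next we show that $H$ determines all the projections $\Pi_\tau$. Let
\[
\cL=\{w\in L^2(0,T;\R^p):\ w(t)\in\im H(t)\mbox{ a.e.}\}.
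\]

\begin{Lemma}\label{lem:V}
There is a bounded operator $V:\cY\to\cL$ such that $VV^*=I$, $V^*V=\Pi_0$ and $V\Pi_\tau=\chi_\tau V$. In
particular $\|\Pi_\tau f\|^2=\int_\tau^T|Vf|^2\dd t$, and $\Pi_\tau$ is strongly continuous. If
$f\in W^{1,2}(0,T;\R^p)$ then, for a.e.\ $\tau$,
\begin{equation}\label{eq:Vf}
(Vf)(\tau)=H(\tau)\big[f(T)-\jmath^*\Pi_\tau f'\big]=H(\tau)\Big[f(T)-\int_\tau^T(Vf')(t)\dd t\Big].
\end{equation}
\end{Lemma}

\begin{proof}
The functions $\chi_\tau Hc$ span a dense subspace of $\cL$. By~\eqref{eq:can} and $H^2=H$, the correspondence
$\chi_\tau Hc\mapsto\Pi_\tau\jmath c$ preserves inner products. It extends to an isometry $V^*$ of $\cL$ into $\cM_0$,
with $V^*\chi_\tau=\Pi_\tau V^*$. Its adjoint satisfies $\int_\tau^TVf\dd t=\jmath^*\Pi_\tau f$.

Let $f(t)=e^{-zt}c$ with $z>0$. We evaluate~\eqref{eq:kernel}, for $\Theta=\Theta_\tau$, at $\lambda=0$ and at $\lambda=z$.
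We find
\[
\jmath^*\Pi_\tau f=\frac{\Theta_\tau^*(z)c-e^{-zT}c}{z},\qquad
\|\Pi_\tau f\|^2=\frac{|\Theta_\tau^*(z)c|^2-e^{-2zT}|c|^2}{2z}.
\]
The first equality and~\eqref{eq:can} give $(Vf)(\tau)=H(\tau)\Theta_\tau^*(z)c$, which is~\eqref{eq:Vf} for this $f$.
The second gives $\frac{\mathrm d}{\mathrm d\tau}\|\Pi_\tau f\|^2=-|(Vf)(\tau)|^2$, so that $\|\Pi_0f\|=\|Vf\|$. Thus
the orthogonal projection $\Pi_0-V^*V$ annihilates $f$. The assertions follow, because these exponentials span a
dense subspace of $W^{1,2}$ and of $\cY$.
\end{proof}

Note that~\eqref{eq:Vf} computes $V$ on polynomials, recursively, from $H$ alone.

\subsection{The contribution of the final cost}

Let $\wh\cY=\cY\oplus\R^q$ and
\[
\wh\Lambda u=\Big(\Lambda u,\ C_0\int_0^TZ(T-s)Bu(s)\dd s\Big).
\]
We define $\wh\cM_\tau$ and $\wh\Pi_\tau$ as before, with $\wh\Lambda$ in place of $\Lambda$. We also put
$\chi_\tau(f,a)=(\chi_\tau f,a)$ and $\cE=W^{1,2}(0,T;\R^p)\oplus\R^q$.

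\begin{Lemma}\label{lem:final}
There are times $0=t_0<\dots<t_l=T$, orthogonal projections $\Omega_i$ of $\wh\cY$ with
$\sum_{i=1}^l\rank\Omega_i\le q$, and a contraction $\wh V:\wh\cY\to\cL$ with dense range, such that
\begin{equation}\label{eq:hat}
\|\wh\Pi_\tau\varphi\|^2=\int_\tau^T|\wh V\varphi|^2\dd t+\sum_{t_i>\tau}\|\Omega_i\varphi\|^2
\qquad(\varphi\in\wh\cY,\ 0\le\tau\le T).
\end{equation}
For $\varphi\in\cE$ we have $(\wh V\varphi)(\tau)=\ell_\tau\varphi$ a.e., where $\ell_\tau:\cE\to\im H(\tau)$ is linear and
$\int_0^T\|\ell_\tau\|^2\dd\tau<\infty$. If $Q_0=0$ or $D^*D>0$, then every $\Omega_i$ is zero. If $Q_0=0$, then
$\ell_\tau$ is given by~\eqref{eq:Vf} and is bounded uniformly in $\tau$.
\end{Lemma}

\begin{proof}
The subspaces $\cR_\tau=\{a\in\R^q:(0,a)\in\wh\cM_\tau\}$ decrease as $\tau$ increases. We choose the $t_i$ so that
$\cR_\tau$ is constant on each open interval $(t_{i-1},t_i)$.

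The space $\wh\cM_\tau+(0\oplus\R^q)$ is closed. So the projection of $\wh\cM_\tau$ on $\cY$ is closed, and it equals
$\cM_\tau$. By the closed graph theorem, $\wh\cM_\tau\ominus(0\oplus\cR_\tau)$ is the graph of a bounded operator
$\Gamma_\tau:\cM_\tau\to\cR_\tau^\perp$. Fix an interval $(t_{i-1},t_i)$. If $\tau<\sigma$ belong to it, then $\Gamma_\sigma$ is a
restriction of $\Gamma_\tau$. By Lemma~\ref{lem:V} there is a matrix function $\gamma=\gamma H$ on $(t_{i-1},T)$, square
integrable away from $t_{i-1}$ and with columns in $\cR_\tau^\perp$, such that
\[
\Gamma_\tau f=\int_\tau^T\gamma\,Vf\dd t\qquad(f\in\cM_\tau,\ t_{i-1}<\tau<t_i).
\]
Let $\varphi=(f,a)\in\wh\cY$, let $a_\perp$ be the projection of $a$ on $\cR_\tau^\perp$, and put
\[
b_\tau=a_\perp-\int_\tau^T\gamma\,Vf\dd t,\qquad\Sigma_\tau=I+\int_\tau^T\gamma\gamma^*\dd t .
\]
We write the generic element of $\cM_\tau$ as $\Pi_\tau f+V^*w$ with $w\in\chi_\tau\cL$. Then
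\begin{align*}
\|\varphi-\wh\Pi_\tau\varphi\|^2&=\|f-\Pi_\tau f\|^2+\min_{w}\Big\{\|w\|^2+\Big|b_\tau-\int_\tau^T\gamma w\dd t\Big|^2\Big\}\\
&=\|f-\Pi_\tau f\|^2+b_\tau^*\Sigma_\tau^{-1}b_\tau .
\end{align*}
This function is locally absolutely continuous on $(t_{i-1},t_i)$. Since $b_\tau'=\gamma Vf$ and
$\Sigma_\tau'=-\gamma\gamma^*$, its derivative is $|(\wh V\varphi)(\tau)|^2$, where by definition
\begin{equation}\label{eq:Vhat}
(\wh V\varphi)(\tau)=(Vf)(\tau)+\gamma^*(\tau)\Sigma_\tau^{-1}b_\tau\in\im H(\tau).
\end{equation}
The function $\|\wh\Pi_\tau\varphi\|^2$ is bounded and nonincreasing, and it vanishes at $T$. It is right continuous,
because $\bigcup_{\sigma>\tau}\wh\cM_\sigma$ is dense in $\wh\cM_\tau$. This proves~\eqref{eq:hat} with
$\Omega_i=\wh\Pi_{t_i^-}-\wh\Pi_{t_i}$, and shows that $\wh V$ is a contraction.

Let $(f,a)\in\bigcap_{\tau<t_i}\wh\cM_\tau$. Then $f\in\cM_{t_i}$, by the continuity of $\Pi_\tau$. So $(f,a)$ differs
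from an element of $\wh\cM_{t_i}$ by an element of $0\oplus\cR_{t_i^-}$. Hence
$\rank\Omega_i\le\dim\cR_{t_i^-}-\dim\cR_{t_i}$, and the sum of the ranks is at most $\dim\cR_0\le q$. If $D^*D>0$,
then $(D^*D)^{-1}D^*\Lambda$ is an invertible Volterra operator of the second kind. In this case $\Lambda$ is bounded
below and $\cR_0=0$.

We prove that the range of $\wh V$ is dense. By~\eqref{eq:hat}, $\wh V\varphi$ vanishes on $(0,\tau)$ if
$\varphi\in\wh\cM_\tau$, and on $(\tau,T)$ if $\varphi\perp\wh\cM_\tau$. Thus $\wh V\wh\Pi_\tau=\chi_\tau\wh V$, and the range is
invariant under each $\chi_\tau$. Let $[\sigma_0,\sigma_1]\subset(t_{i-1},t_i)$ and let $w\in\cL$ be supported in
$[\sigma_0,\sigma_1]$. On this interval,
\[
\wh V(V^*w,0)(\tau)=w(\tau)-\gamma^*(\tau)\Sigma_\tau^{-1}\int_\tau^{\sigma_1}\gamma w\dd t .
\]
This is a Volterra operator of the second kind with a square integrable kernel, so it is invertible on the elements
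of $\cL$ supported in $[\sigma_0,\sigma_1]$. Therefore the range of $\wh V$ contains all these elements, and it is
dense.

Finally, we define $\ell_\tau$ by inserting~\eqref{eq:Vf} in~\eqref{eq:Vhat}. The embedding of $\cE$ in $\wh\cY$ is
Hilbert--Schmidt. For an orthonormal basis $(\varphi_j)$ of $\cE$ we then have
$\int_0^T\|\ell_\tau\|^2\dd\tau\le\sum_j\|\wh V\varphi_j\|^2\le\sum_j\|\varphi_j\|^2_{\wh\cY}<\infty$. If $Q_0=0$, then $q=0$
and $\wh V=V$.
\end{proof}

\section{The regularity of the value function, the Riccati equation and the synthesis}\label{sec:ric}

For $w\in W^{1,2}(0,T;\R^n)$ let $\cC w=(Cw,C_0w(T))\in\cE$. We apply $\cC$ column by column to matrix functions
of $t$. With $t\vee\tau=\max\{t,\tau\}$ and $0\le\xi\le\tau\le T$, we define
\begin{gather*}
\zeta_\tau=\cC\big[Z((t\vee\tau)-\tau)\big],\qquad
\eta_{\tau,\xi}=\cC\Big[\int_\tau^{t\vee\tau}Z(t-s)N(s-\xi)\dd s\Big],\\
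\theta_\tau=(D,0)+\cC\Big[\int_\tau^{t\vee\tau}Z(t-s)B\dd s\Big].
\end{gather*}
These families depend continuously on $(\tau,\xi)$ in the norm of $\cE$, because $Z\in C^1$ and translations are
continuous in $L^2$. At $t=\tau$ their first components take the values $C$, $0$ and $D$. In the norm of $\wh\cY$
they are absolutely continuous in $\tau$ and, by the second equation in~\eqref{eq:Z},
\begin{equation}\label{eq:der}
\partial_\tau\zeta_\tau=-\chi_\tau\zeta_\tau A-\eta_{\tau,\tau},\quad
\partial_\tau\eta_{\tau,\xi}=-\chi_\tau\zeta_\tau N(\tau-\xi),\quad
\partial_\tau\theta_\tau=-\chi_\tau\zeta_\tau B .
\end{equation}

We extend $u$ by zero to $(0,\tau)$. By~\eqref{eq:voc},
\[
J_\tau(X,u)=\|\chi_\tau\varphi_X+\wh\Lambda u\|^2,\qquad
\varphi_X=\zeta_\tau\hat x+\int_0^\tau\eta_{\tau,\xi}\,\tilde x(\xi)\dd\xi .
\]
The space $\wh\cM_\tau$ is contained in the range of $\chi_\tau$. So $W(\tau;X)=\omega_\tau(\varphi_X,\varphi_X)$, where
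\[
\omega_\tau(\varphi,\psi)=\varphi^*(\chi_\tau-\wh\Pi_\tau)\psi
\]
and $\varphi^*\psi$ is the matrix of the inner products in $\wh\cY$ of the columns of $\varphi$ and $\psi$. Therefore $W$
has the form~\eqref{eq:form}, with
\begin{equation}\label{eq:P}
P_0(\tau)=\omega_\tau(\zeta_\tau,\zeta_\tau),\quad P_1(\tau,\xi)=\omega_\tau(\zeta_\tau,\eta_{\tau,\xi}),\quad
K(\tau,\xi,r)=\omega_\tau(\eta_{\tau,r},\eta_{\tau,\xi}).
\end{equation}
The columns of $\chi_\tau\theta_\tau$ are the responses to controls which are constant on $(\tau,T)$. They belong to
$\wh\cM_\tau$, and so
\begin{equation}\label{eq:theta}
\omega_\tau(\theta_\tau,\cdot)=0 .
\end{equation}

By~\eqref{eq:hat}, $\wh\Pi_\tau$ is strongly continuous on $[t_{i-1},t_i)$ and has a strong left limit at $t_i$. Hence
the functions~\eqref{eq:P} have the continuity required in Definition~\ref{def:sol}(a). Their jumps are
$\Delta_i(X)=\|\Omega_i\varphi_X\|^2\ge0$. The final conditions hold because $\wh\Pi_T=0$ and $\eta_{T,\xi}=0$.

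\subsection{The Riccati equation}

\begin{Lemma}\label{lem:chain}
Let $\varphi_\tau=(f_\tau,a_\tau)$ and $\psi_\tau=(g_\tau,c_\tau)$ be continuous in $\cE$ and absolutely continuous in
$\wh\cY$, for $\tau$ in a compact subinterval of $[0,T]$. Then $\omega_\tau(\varphi_\tau,\psi_\tau)$ is absolutely continuous
between the times $t_i$, and a.e.
\begin{equation}\label{eq:chain}
\frac{\mathrm d}{\mathrm d\tau}\omega_\tau(\varphi_\tau,\psi_\tau)=
\omega_\tau(\partial_\tau\varphi_\tau,\psi_\tau)+\omega_\tau(\varphi_\tau,\partial_\tau\psi_\tau)
-f_\tau^*(\tau)g_\tau(\tau)+(\ell_\tau\varphi_\tau)^*\ell_\tau\psi_\tau .
\end{equation}
\end{Lemma}

\begin{proof}
Let $t_{i-1}\le\tau<\sigma<t_i$. By~\eqref{eq:hat} and polarization,
\begin{align*}
\omega_\sigma(\varphi_\sigma,\psi_\sigma)-\omega_\tau(\varphi_\tau,\psi_\tau)
=\int_\tau^\sigma\big[&\omega_\sigma(\partial_t\varphi_t,\psi_\sigma)+\omega_\sigma(\varphi_\tau,\partial_t\psi_t)\\
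&-f_\tau^*(t)g_\tau(t)+(\ell_t\varphi_\tau)^*\ell_t\psi_\tau\big]\dd t .
\end{align*}
We add these equalities over a partition of a compact subinterval of $[t_{i-1},t_i)$ and let the mesh tend to
zero. For a.e.\ $t$ the integrand tends to the right side of~\eqref{eq:chain} at $t$, by the strong continuity of
$\chi_t-\wh\Pi_t$ and the continuity of the two families in $\cE$. It is bounded by a constant times
$1+\|\partial_t\varphi_t\|+\|\partial_t\psi_t\|+\|\ell_t\|^2$, which is integrable up to $t_i$. Dominated convergence gives
the integrated form of~\eqref{eq:chain}.
\end{proof}

We define the factors by
\begin{equation}\label{eq:L}
L_0(\tau)=\ell_\tau\zeta_\tau,\qquad L_1(\tau,\xi)=\ell_\tau\eta_{\tau,\xi},\qquad E(\tau)=\ell_\tau\theta_\tau .
\end{equation}
We can now state the main result.

\begin{Theorem}\label{thm:main}
Let $N\in L^2(0,T;\R^{n\times n})$ and $Q_0=Q_0^*\ge0$, and let $A,B,C,D$ be arbitrary constant matrices.
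\begin{enumerate}
\item The value function is a solution of~\eqref{eq:ric}--\eqref{eq:alg} in the sense of
Definition~\ref{def:sol}, with coefficients~\eqref{eq:P} and factors~\eqref{eq:L}. Every solution $\cW$
satisfies $\cW\le W$.
\item The jumps of $W$ satisfy $\sum_i\rank\Delta_i\le\rank Q_0$, and there are none if $D^*D>0$. If $Q_0=0$,
the factors are bounded and $P_0$ is Lipschitz continuous on $[0,T]$.
\item For a.e.\ $\tau$, the range of the map
\begin{equation}\label{eq:map}
M^2_\tau\times\R^m\ni(\hat x,\tilde x,u)\longmapsto
L_0(\tau)\hat x+\int_0^\tau L_1(\tau,\xi)\tilde x(\xi)\dd\xi+E(\tau)u
\end{equation}
is $\im H(\tau)$. So the quadratic term of the equation, which is the square of the norm of~\eqref{eq:map},
has rank exactly $\rho(\tau)=\#\{j:d_j<T-\tau\}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The factors are bounded by a constant times $\|\ell_\tau\|$. We apply~\eqref{eq:chain}, using~\eqref{eq:der} and
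$\omega_\tau(\chi_\tau\varphi,\psi)=\omega_\tau(\varphi,\psi)$. The pairs $(\zeta_\tau,\zeta_\tau)$, $(\zeta_\tau,\eta_{\tau,\xi})$ and
$(\eta_{\tau,r},\eta_{\tau,\xi})$ give
\begin{align*}
P_0'&=-A^*P_0-P_1^*(\tau,\tau)-P_0A-P_1(\tau,\tau)-C^*C+L_0^*L_0,\\
\partial_\tau P_1&=-A^*P_1(\tau,\xi)-K(\tau,\xi,\tau)-P_0N(\tau-\xi)+L_0^*L_1(\tau,\xi),\\
\partial_\tau K&=-N^*(\tau-r)P_1(\tau,\xi)-P_1^*(\tau,r)N(\tau-\xi)+L_1^*(\tau,r)L_1(\tau,\xi),
\end{align*}
which is~\eqref{eq:ric}. By~\eqref{eq:theta}, the pairs $(\theta_\tau,\zeta_\tau)$, $(\theta_\tau,\eta_{\tau,\xi})$ and
$(\theta_\tau,\theta_\tau)$ give
\[
0=-B^*P_0-D^*C+E^*L_0,\qquad0=-B^*P_1+E^*L_1,\qquad0=-D^*D+E^*E,
\]
which is~\eqref{eq:alg}. The other conditions in Definition~\ref{def:sol} were checked above, and maximality is
in Lemma~\ref{lem:square}. Statement~2 follows from Lemma~\ref{lem:final} and the equation of $P_0$.

The range of~\eqref{eq:map} is contained in $\im H(\tau)$, since that of $\ell_\tau$ is. To prove equality, we start
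from the zero state at time $0$ with a control $u$, and we put $\varphi=\wh\Lambda u$. Then $\chi_t\varphi$ and
$\chi_t\varphi_{X_t}$ differ by an element of $\wh\cM_t$. Hence
\[
J_t(X_t,u)-W(t;X_t)=\|\wh\Pi_t\varphi\|^2\qquad(0\le t\le T).
\]
We differentiate and use~\eqref{eq:square} and~\eqref{eq:hat}. We get $|v|=|\wh V\wh\Lambda u|$ a.e., where $v$
is~\eqref{eq:v}.

Let $(u_j)$ be a dense sequence of controls, let $v_j$ be the corresponding functions~\eqref{eq:v}, and let
$w_j=\wh V\wh\Lambda u_j$. By polarization, the sequences $(v_j(t))$ and $(w_j(t))$ have the same Gram matrix for
a.e.\ $t$. The sequence $(w_j)$ is dense in $\cL$, because $\wh V$ has dense range and vanishes on $\wh\cM_0^\perp$. So
each column of $H$ is an a.e.\ limit of functions $w_j$, and the vectors $w_j(t)$ span $\im H(t)$ for a.e.\ $t$.
Then the vectors $v_j(t)$, which belong to the range of~\eqref{eq:map} at time $t$, span a space of dimension
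$\rho(t)$.
\end{proof}

\subsection{The synthesis of the optimal control}

Identity~\eqref{eq:square} now holds with $\cW=W$. Thus \emph{a control is optimal if and only if it satisfies the
feedback relation $v(t)=0$ a.e.\ and $\Delta_i(X_{t_i})=0$ for every $t_i>\tau$.} A sequence of controls is minimizing
if and only if $v\to0$ in $L^2$ and these jumps tend to zero. We next determine when optimal controls exist for all
the initial states. We put $R=D^*D$, we denote its pseudoinverse by $R^+$, and we write
\[
F_0(t)=B^*P_0(t)+D^*C,\qquad F_1(t,\xi)=B^*P_1(t,\xi).
\]
For the role of the pseudoinverse in problems with square integrable optimal controls, see~\cite{FN,HW}. The point
of the next theorem is the test in terms of the delays.

\begin{Theorem}\label{thm:synth}
Let $\tau<T$. Every $X\in M^2_\tau$ has an optimal control in $L^2(\tau,T;\R^m)$ if and only if $\rho(\tau)=\rank D$.
In this case, a.e.\ on $(\tau,T)$, the right sides of~\eqref{eq:ric} are
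\begin{equation}\label{eq:regular}
F_0^*R^+F_0,\qquad F_0^*R^+F_1(t,\xi),\qquad F_1^*(t,r)R^+F_1(t,\xi).
\end{equation}
If moreover $W$ has no jump in $(\tau,T]$, in particular if $Q_0=0$ or $R>0$, then the optimal controls are exactly
\begin{equation}\label{eq:feedback}
u(t)=-R^+\Big[F_0(t)x(t)+\int_0^tF_1(t,\xi)x(\xi)\dd\xi\Big]+u_0(t),\qquad u_0\in L^2(\tau,T;\ker D).
\end{equation}
\end{Theorem}

\begin{proof}
Let $\rho(\tau)=\rank D$. By~\eqref{eq:rhobound} and monotonicity, $\rho=\rank D$ on $[\tau,T)$. Since $E^*E=R$ and
$\im E\subseteq\im H$, we have $\im E=\im H$ and $H=ER^+E^*$ a.e.\ on this interval. Then~\eqref{eq:alg} gives
$L_i=ER^+F_i$, which proves~\eqref{eq:regular}. It also gives
\[
v(t)=E(t)\Big\{u(t)+R^+\Big[F_0(t)x(t)+\int_0^tF_1(t,\xi)x(\xi)\dd\xi\Big]\Big\}.
\]
As $\ker E=\ker D$, the relation $v=0$ is equivalent to~\eqref{eq:feedback}.

The functions $F_i$ are bounded, so the closed loop is a uniquely solvable Volterra equation, and the brace can be
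made equal to any given function in $L^2$. If it equals $R^+E^*w$ with $w\in\chi_\tau\cL$, then $v=w$. So the linear
part of the affine map $u\mapsto v$ is onto $\chi_\tau\cL$. The sum of the jumps in~\eqref{eq:square} can be written as
$|a(u)|^2$, with $a$ continuous, affine and $\R^q$-valued. The linear part of $u\mapsto(v,a(u))$ is a bounded operator
whose range has finite codimension in $\chi_\tau\cL\oplus\R^q$. This range is therefore closed, and the infimum
of~\eqref{eq:square} is attained.

Conversely, assume that optimal controls exist. Let $c\in\ker D$ and $X=(Bc,0)$. Then $\chi_\tau\varphi_X$ is the
limit, as $h\to0^+$, of the responses to the controls equal to $c/h$ on $(\tau,\tau+h)$ and to $0$ elsewhere. So
$W(\tau;X)=0$, and an optimal control annihilates the output. Let $\pi$ be the orthogonal projection on $\ker D$. Taking
for $c$ the columns of $\pi$, we obtain $\Upsilon\in L^2(0,T-\tau;\R^{m\times m})$ such that
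\[
k\pi+D\Upsilon+k*\Upsilon=0\quad\mbox{on }(0,T-\tau).
\]
Let $\wh\Upsilon$ be its Laplace transform. Since $D\pi=0$, we have $G(\pi+\wh\Upsilon)=e^{-(T-\tau)\lambda}G^\sharp$ with
$G^\sharp\in\HH^\infty$, that is,
\[
G(I+\wh\Upsilon)=G(I-\pi)+e^{-(T-\tau)\lambda}G^\sharp .
\]
The determinant of $I+\wh\Upsilon$ tends to $1$ as $\lambda\to+\infty$, so this matrix is invertible over $\cO$. Hence the
module~\eqref{eq:module} does not change when $G$ is replaced by $G(I-\pi)$, and neither do the numbers
$\min\{\tau+d_j,T\}$. The rank of $G(I-\pi)$ is at most $\rank D$. It follows that $\tau+d_j\ge T$ for $j>\rank D$. Together
with~\eqref{eq:rhobound}, this gives $\rho(\tau)=\rank D$.
\end{proof}

\subsection{The limit of the regular problems}

Let us add $\varepsilon^2|u|^2$, $0<\varepsilon\le1$, to the running cost. This amounts to using the output
$(Cx+Du,\varepsilon u)\in\R^{p+m}$. We mark the objects of this problem by a superscript $\varepsilon$, and we put
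$\iota y=(y,0)\in\R^{p+m}$ for $y\in\R^p$. By Theorem~\ref{thm:synth}, the products of the factors $L_0^\varepsilon$,
$L_1^\varepsilon$ are the usual quadratic terms~\eqref{eq:regular}, with $(R+\varepsilon^2I)^{-1}$ in place of $R^+$, and the
optimal control $u^\varepsilon$ is a feedback. For every $u$ we have
\[
W(\tau;X)\le J_\tau(X,u^\varepsilon)\le W^\varepsilon(\tau;X)\le J_\tau(X,u)+\varepsilon^2\|u\|^2 .
\]
So $W^\varepsilon$ decreases to $W$, and these feedbacks give a minimizing family for the singular problem. This
familiar argument gives no strong convergence of the quadratic terms, which contain an unbounded factor if $R$ is
singular. The fact that $H$ is a projection does give it.

\begin{Theorem}\label{thm:cheap}
Let $Q_0=0$. As $\varepsilon\to0$, the functions $P_0^\varepsilon,P_1^\varepsilon,K^\varepsilon$ converge uniformly to $P_0,P_1,K$.
The factors~\eqref{eq:L} of the regular problems are bounded uniformly in $\varepsilon$ and, for $1\le\beta<\infty$,
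\[
\int_0^T\Big[|L_0^\varepsilon-\iota L_0|+\sup_{\xi\le\tau}|L_1^\varepsilon(\tau,\xi)-\iota L_1(\tau,\xi)|+|E^\varepsilon-\iota E|\Big]^\beta\dd\tau\longrightarrow0 .
\]
In particular, if $D=0$ then $\varepsilon^{-2}P_0^\varepsilon BB^*P_0^\varepsilon\to L_0^*L_0$ in $L^\beta(0,T)$.
\end{Theorem}

\begin{proof}
Let $f\in\cY$. We have $\Pi_\tau^\varepsilon\iota f=(\Lambda u_\varepsilon,\varepsilon u_\varepsilon)$, where $u_\varepsilon$ minimizes
$\|\Pi_\tau f-\Lambda u\|^2+\varepsilon^2\|u\|^2$ among the controls which vanish on $(0,\tau)$. This minimum decreases to
$0$. Hence $\Pi_\tau^\varepsilon\iota\to\iota\Pi_\tau$ strongly, and $\omega_\tau^\varepsilon(\iota f,\iota f)$ decreases to
$\omega_\tau(f,f)$. These functions are continuous in $(\tau,f)$, and $\zeta^\varepsilon=\iota\zeta$, $\eta^\varepsilon=\iota\eta$. So
Dini's theorem and polarization give the uniform convergence of the coefficients~\eqref{eq:P}.

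By~\eqref{eq:can}, $\int_\tau^T\iota^*H^\varepsilon\iota\dd t\to\int_\tau^TH\dd t$ for every $\tau$. Thus the bounded family
$\iota^*H^\varepsilon\iota$ tends to $H$ weakly in $L^2$. Since $H^\varepsilon$ and $H$ are orthogonal projections, in the
Frobenius norm we have
\[
\int_0^T|H^\varepsilon\iota-\iota H|^2\dd t=\int_0^T\tr\big(\iota^*H^\varepsilon\iota-2\,\iota^*H^\varepsilon\iota H+H\big)\dd t\longrightarrow0 .
\]
Formula~\eqref{eq:Vf} bounds $\|\ell_\tau^\varepsilon\|$ uniformly in $\tau$ and $\varepsilon$, and it gives
\[
\ell_\tau^\varepsilon\iota f-\iota\ell_\tau f=(H^\varepsilon\iota-\iota H)\big[f(T)-\jmath^*\Pi_\tau f'\big]
-H^\varepsilon\int_0^T(\Pi_\tau^\varepsilon\iota-\iota\Pi_\tau)f'\dd t ,
\]
where $H^\varepsilon$ and $H$ are computed at $\tau$. We take the supremum over $f$ in a compact subset of $W^{1,2}$. Both
terms stay bounded. The first tends to zero in $L^2(0,T)$, and the second tends to zero for a.e.\ $\tau$. So both tend
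to zero in $L^\beta$. It remains to note that the columns of $\zeta_\tau$, $\eta_{\tau,\xi}$ and $\theta_\tau$ form a compact
set, and that $\theta_\tau^\varepsilon-\iota\theta_\tau=O(\varepsilon)$ in $W^{1,2}$.
\end{proof}

The next example shows that the regularity found in~\cite{P} is lost in the singular case, and that the bound on the
jumps is attained.

\begin{Example}\label{ex:delay}
Let $0<d<T$, and let $\kappa\in C^\infty$ be zero on $[0,d]$ and positive on $(d,T]$. We consider
\[
x_1'=u,\qquad x_2'=\int_0^t\kappa(t-s)x_1(s)\dd s .
\]

(i) Let the cost be $\int_\tau^Tx_2^2\dd t$. Then $k(t)=\int_0^t\kappa\dd s$ and $d_1=d$. So $H=\rho$ equals $1$ on
$[0,T-d)$ and $0$ afterwards. By~\eqref{eq:can}, $\cM_\tau=L^2(\min\{\tau+d,T\},T)$. The $(2,2)$ entry of $P_0(\tau)$ is
$\min\{d,T-\tau\}$, which is Lipschitz but not $C^1$.

(ii) Let the cost be $x_2^2(T)$. The control can annihilate $x_2(T)$ if $\tau<T-d$, and has no effect on it if
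$\tau\ge T-d$. The same entry of $P_0$ jumps from $0$ to $1$ at $T-d$. The direct sum of $q$ such problems, with distinct
values of $d$, has $q=\rank Q_0$ interior jumps.

(iii) In problem (i), let $\alpha$ be Lipschitz and nondecreasing, with $\tau\le\alpha(\tau)\le\min\{\tau+d,T\}$. We replace
$\omega_\tau$ and $\ell_\tau$ by
\[
\tilde\omega_\tau(f,g)=\int_\tau^{\alpha(\tau)}f^*g\dd t,\qquad\tilde\ell_\tau f=\sqrt{\alpha'(\tau)}\,f(\alpha(\tau)).
\]
Formula~\eqref{eq:chain} still holds. So does~\eqref{eq:theta}, because $\theta_\tau(t)=0$ for $t\le\tau+d$.
Hence~\eqref{eq:P} and~\eqref{eq:L} define a nonnegative solution, whose quadratic term has rank $1$ where $\alpha'>0$
and rank $0$ where $\alpha'=0$. Infinitely many of these solutions have rank $\rho(\tau)$ a.e., so that maximality in
Theorem~\ref{thm:main} cannot be replaced by a condition on the rank.
\end{Example}

\begin{Remark}
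We conclude with three comparisons.
\begin{itemize}
\item If $D^*D=I$, then $\rho=m=\rank D$ by~\eqref{eq:rhobound}, and there are no jumps. If also $A=0$ and $D^*C=0$,
then~\eqref{eq:ric} with~\eqref{eq:regular} is the Riccati system in~\cite{P}, and~\eqref{eq:feedback} is its
feedback law. When $N$ is continuous, the equations show that the derivatives in $\tau$ are continuous.
\item If $N=0$, each convolution minor of the impulse response is, on $[0,T)$, a multiple of the Dirac mass plus an
analytic function. So $\nu_j(G)=0$ or $\nu_j(G)\ge T$, and $\rho$ is constant and equal to the rank of the rational
matrix $D+C(\lambda I-A)^{-1}B$. This is the rank which appears in~\cite{S}.
\item The proofs use time invariance, the finite dimension of the output and the nonnegativity of the running cost. We
make no claim on indefinite costs, on kernels $N(t,s)$, or on singular versions of the distributed and stochastic problems
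quoted in the introduction.
\end{itemize}
\end{Remark}

\end{document}
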